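# Modified Subgradient Methods That Guarantee Polyak's Full Decrement Cannot Be Polynomial

Claude

*Autonomous unpublished manuscript*

This article concerns methods that minimize a Lipschitz convex function on $R^n$ with known optimal value, using only values and subgradients at their own iterates. Polyak's step reduces the squared distance to every minimizer by at least the squared step length. Kim and Ahn showed that the modified method of Camerini et al. guarantees at least as much. We prove that no method with this guarantee has a polynomial iteration bound, even with randomization and unlimited memory. Let $e^{-L}$ be the relative accuracy. There are piecewise-linear functions on which every such method needs $2^n$ iterations with $L=O(n^2)$, at least of order $(L/\ln L)^n$ iterations for fixed $n$, and $\exp((2-o(1))\sqrt{L\ln n})$ iterations when $\ln L\ll\ln n\ll L$. The standard method does not zigzag during these iterations. Among runs without zigzagging, the constant 2 is best possible and the exponent $n$ is within one of the best possible. In contrast, for fixed $n$, giving up any fixed fraction of the guarantee permits $O(L(\ln L)^n)$ iterations.

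## 1. INTRODUCTION

Suppose that a convex function $f:R^n\to R$ is to be minimized and that its optimal value is known. The subgradient method of Polyak [15] is the usual starting point for this problem. It can be very slow, and the slowness is commonly attributed to zigzagging, in which one step undoes the work of an earlier one.

Camerini, Fratta, and Maffioli [2] counteracted zigzagging by deflecting the subgradient with the previous direction. Kim and Ahn [7] proved that, with unit relaxation parameter, the deflected step ends at least as close to every minimizer as the standard step does. It therefore retains the whole of the standard guarantee on the decrement of the distance. The same guarantee holds for methods that project onto several or aggregated cuts at the optimal level. These include the unrelaxed forms of the methods of Brännlund [1] and Kiwiel [8], and the versions of the level method [11] studied by Devanathan and Boyd [4] and by Zhang and Sra [17].

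How fast can a method of this kind be? For relative accuracy $e^{-L}$, the guarantee itself gives a bound of $e^{2L}$ iterations, whereas the center-of-gravity method needs only $O(nL)$ [13]. Lower bounds valid for all methods thus cannot exceed $O(nL)$. Larger lower bounds are known for particular algorithms, such as the relaxation method [5] and Kelley's method [14, Section 3.3]. They leave open whether a better modification could keep the guarantee and be polynomial in $n$ and $L$.

In this article we show that none can. Section 3 constructs functions on which all methods with the guarantee must follow one and the same long path. Section 4 shows that these examples are nearly extremal, and so determines how much slowness remains in the absence of zigzagging. Section 5 shows that, in fixed dimension, the obstruction disappears when the relaxation parameter is lowered from 1 to any fixed $\lambda<1$. A method can then do at least as well as the standard step at every iteration and still converge almost linearly.

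## 2. PRELIMINARIES

Fix $x^1\in R^n$ and positive numbers $G,R,\epsilon$ with

$$L=\ln(GR/\epsilon)\ge 3.$$

We call $f$ *admissible* if it is convex, has Lipschitz constant $G$, and attains its minimum $f^*$ within distance $R$ of $x^1$.

At iteration $k$ a *method* receives $\Delta_k=f(x^k)-f^*$ and a subgradient $g^k\in\partial f(x^k)$. It stops if $\Delta_k\le\epsilon$, and otherwise chooses $x^{k+1}$. It may use $n,G,R,\epsilon,f^*$, all previous answers, random numbers, and any amount of computation. It has no other access to $f$.

The standard step with relaxation parameter $\lambda\in(0,1]$ leads to

$$\bar x^{k+1}(\lambda)=x^k-\lambda\Delta_kg^k/|g^k|^2. \tag{1}$$

For every minimizer $x^*$ it satisfies [15]

$$|\bar x^{k+1}(\lambda)-x^*|^2\le|x^k-x^*|^2-\lambda(2-\lambda)\Delta_k^2/|g^k|^2. \tag{2}$$

By the *standard method* we mean $x^{k+1}=\bar x^{k+1}(1)$. The following is a consequence of Theorem 3.1 of Kim and Ahn [7].

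THEOREM 2.1: The method of Camerini et al., with relaxation parameter 1 and deflection parameters in $[0,2]$, satisfies $|x^{k+1}-x^*|\le|\bar x^{k+1}(1)-x^*|$ for every minimizer $x^*$.

We need only a weaker property. A method has the *full guarantee* if, on each admissible piecewise-linear function with a unique minimizer $x^*$, with probability one all its steps satisfy

$$|x^{k+1}-x^*|^2\le|x^k-x^*|^2-\Delta_k^2/|g^k|^2. \tag{3}$$

Let $\ell_k(y)=\Delta_k+g^k\cdot(y-x^k)$. Then $\ell_k\le f-f^*$, so every minimizer satisfies the *cut* $\ell_k\le0$. The point $\bar x^{k+1}(1)$ is the projection of $x^k$ onto this halfspace. Projection onto any closed convex subset of the halfspace that contains the minimizers also gives (3).

We call $N$ steps of the standard method *zigzag-free* if no iterate violates an earlier cut:

$$\ell_i(x^j)\le0,\qquad 1\le i<j\le N+1. \tag{4}$$

In such a run consecutive subgradients never form an obtuse angle.

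Let $B$ be the closed unit ball, and let $\operatorname{cen}K$ denote the centroid of a convex body $K\subset R^n$. In Section 5 we use two classical facts, due to Grünbaum [6] and to Minkowski and Radon (see [16]), respectively.

LEMMA 2.1: (a) A closed halfspace containing $\operatorname{cen}K$ contains at least $1/e$ of the volume of $K$.

(b) If $y\in K$, then $\operatorname{cen}K+(\operatorname{cen}K-y)/n\in K$.

## 3. LOWER BOUNDS UNDER THE FULL GUARANTEE

A *chain* is a sequence of nonzero steps $d^i=y^{i+1}-y^i$, $i=1,\dots,N$, such that

$$d^i\cdot(y^j-y^{i+1})\ge0,\qquad i<j\le N+1. \tag{5}$$

We call the products in (5) the *forward sums* of $d^i$. The products $d^i\cdot(y^i-y^j)$, $j\le i$, are its *backward sums*. The *cost* of the step is

$$h_i=\max_{j\le i}\ d^i\cdot(y^i-y^j)/|d^i|^2\ge0,$$

and the cost of the chain is $\sum h_i$. The *length* of the chain is $\sum|d^i|$, and its *spread* is its length divided by $\min|d^i|$. A unit vector $u$ is a *$c$-axis*, where $c>0$, if $u\cdot d^i\ge c|d^i|$ for all $i$.

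LEMMA 3.1: Suppose that $R^n$ contains a chain with $N$ steps, cost at most 1, and spread at most $e^L/8$. Then there is an admissible piecewise-linear function with a unique minimizer on which the standard method makes $N$ zigzag-free steps, with $\Delta_1,\dots,\Delta_N>\epsilon$. With probability one, every method with the full guarantee makes the same $N$ steps.

PROOF: Take $f^*=0$. Scale and translate the chain so that its length is $R$ and $y^1=x^1$. Then $|d^i|\ge8\epsilon/G$. Put

$$\Delta_0=8\epsilon,\qquad \Delta_i=\Delta_{i-1}e^{-h_i-1/N},\qquad \ell_i(y)=\Delta_i\,d^i\cdot(y^{i+1}-y)/|d^i|^2.$$

We have $\epsilon<8\epsilon e^{-2}\le\Delta_i\le8\epsilon$, so the gradient of $\ell_i$ has norm at most $G$. Clearly $\ell_i(y^i)=\Delta_i$. From (5), $\ell_i(y^j)\le0$ for $j>i$. For $j<i$,

$$\ell_i(y^j)\le\Delta_i(1+h_i)<\Delta_{i-1}\le\Delta_j.$$

For $k=1,\dots,N$ define

$$f_k(y)=\max\{\ell_1(y),\dots,\ell_k(y),\ (\epsilon/R)\,|y-y^{k+1}|_\infty\}.$$

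This function is admissible, has minimum 0, and has the unique minimizer $y^{k+1}$. By the inequalities above it coincides with $\ell_j$ near $y^j$ for each $j\le k$. The standard step from $y^j$ is therefore $d^j$. Hence the first assertion holds for $f_N$.

Now take a method with the full guarantee. Outside a set of probability zero, its random numbers are such that (3) holds on all of $f_1,\dots,f_N$. Fix such numbers. We show by induction on $k$ that the method chooses $y^{k+1}$ after receiving the values and gradients of $\ell_1,\dots,\ell_k$ at $y^1,\dots,y^k$.

By the induction hypothesis, these are exactly the first $k$ points and answers when the method is run on $f_k$. For that function (3) reads

$$|x^{k+1}-y^{k+1}|^2\le|d^k|^2-|d^k|^2=0.$$

This completes the induction. The function $f_N$ gives the same answers, so the method follows the chain on $f_N$. ■

The function is differentiable at $y^1,\dots,y^N$, so the result does not depend on how subgradients are selected.

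We next build long chains by nesting, in the spirit of Klee and Minty [9]. The outer path projects onto a convex polygonal arc. After every second edge we insert a small copy of a given chain, with its axis along the inward normal of that edge. The bending of the arc keeps the copies from interfering with one another.

LEMMA 3.2: Let $q\ge2$ be an integer and $0<\eta\le1$. Suppose that a chain in $R^p$ has $N$ steps, cost $H$, spread $\kappa$, and a $c$-axis, where $c\le1/(2\sqrt q)$. Then there is a chain with more than $qN$ steps, cost at most $qH+\eta$, spread at most $32q^3\kappa/(c\alpha)$, and a $(c/6)$-axis, in each of the following cases:

(a) in $R^{p+1}$, with $\alpha=(\eta/(6q))^{2q}$;

(b) in $R^{p+2q+1}$, with $\alpha=\sqrt\eta/(3q)$.

PROOF: Let $u$ be the given axis, and scale the given chain to length

$$r=c\alpha/(8q^2).$$

We work in the orthogonal sum $U\oplus R^2\oplus u^\perp$, where $U=\{0\}$ in case (a) and $U=R^{2q}$ in case (b). For $j=1,\dots,2q$ and $t=1,\dots,q$, put $\phi_j=j/(4q)$ and define unit vectors in $R^2$ by

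$$a_j=(\cos\phi_j,\ \sin\phi_j),\qquad \nu_t=(-\sin\phi_{2t},\ \cos\phi_{2t}).$$

Then $a_i\cdot a_j\ge1/2$. The product $\nu_t\cdot a_j=\sin(\phi_j-\phi_{2t})$ vanishes for $j=2t$. Otherwise it has the sign of $j-2t$ and absolute value at least $1/(8q)$.

The outer steps are $v_j=e_j+\alpha_ja_j$, where $e_j\in U$. In case (a), $e_j=0$ and $\alpha_j=\beta^{2q-j}$ with $\beta=\eta/(6q)$. In case (b), the $e_j$ are orthonormal and $\alpha_j=\alpha$. In both cases $\alpha_j\ge\alpha$.

Let $J_t$ be the linear isometry that sends $u$ to $\nu_t$ and fixes $u^\perp$. Copy $t$ is the image of the given steps under $J_t$. The new sequence of steps is

$$v_1,\ v_2,\ \text{copy }1,\ v_3,\ v_4,\ \text{copy }2,\ \dots,\ v_{2q-1},\ v_{2q},\ \text{copy }q.$$

Consider a step $J_td$ of copy $t$. We have $J_td\cdot v_j=(u\cdot d)\,\alpha_j\,(\nu_t\cdot a_j)$, and so

$$J_td\cdot v_j\le-qr|d|\quad(j<2t),\qquad J_td\cdot v_{2t}=0,\qquad J_td\cdot v_j\ge qr|d|\quad(j>2t). \tag{6}$$

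The steps of all other copies contribute at most $qr|d|$ in absolute value to any forward or backward sum of $J_td$. A forward sum that reaches another copy includes $v_{2t+1}$. A backward sum that reaches another copy includes $v_{2t-1}$. By (6), the steps outside copy $t$ therefore make a nonnegative contribution to each forward sum and a nonpositive contribution to each backward sum. Thus $J_td$ satisfies (5), and its cost is at most that of $d$.

Next consider $v_i$. We have $v_i\cdot v_j\ge\alpha_i\alpha/2\ge\alpha_ir$ for all $j$. Any part of one copy contributes at most $\alpha_ir$ in absolute value to a sum of $v_i$. Suppose that a forward sum meets copy $t$. If $i=2t$, this copy contributes zero by (6). If $i<2t$, the sum includes $v_{2t}$, which compensates for the copy. Hence $v_i$ satisfies (5).

The backward sums of $v_i$ are at most

$$\sum_{j<i}v_i\cdot v_j+\alpha_iqr.$$

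In case (a) this is at most $3\beta|v_i|^2$, since $\sum_{j<i}\alpha_j\le2\beta\alpha_i$ and $qr\le\alpha\le\beta\alpha_i$. In case (b) it is at most $3q\alpha^2$, and $|v_i|\ge1$. In either case the $2q$ outer steps together cost at most $\eta$.

The new chain has length at most $4q$, and its shortest step has length $r/\kappa$. This gives the bound on the spread.

Finally let $o=(1,1)/\sqrt2\in R^2$. Since $0<\phi_j\le1/2$, we have $o\cdot a_j\ge1/\sqrt2$ and $o\cdot\nu_t\ge1/4$. In case (a), $o$ is therefore a $(c/4)$-axis. In case (b) put

$$u'=\Big(o+(2q)^{-1/2}\sum_je_j\Big)\Big/\sqrt2.$$

Then $u'\cdot v_j\ge|v_j|/(2\sqrt q)$ and $u'\cdot J_td\ge c|d|/6$. ■

THEOREM 3.1: There is an absolute constant $C$ with the following property. Let $q\ge2$ and $m\ge1$ be integers, and suppose that either

(a) $m=n$ and $L\ge Cn^2q\ln q$, or

(b) $n\ge3mq$ and $L\ge\frac14m^2\ln q+Cm(m+\ln q)$.

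Then there is an admissible piecewise-linear function on $R^n$ on which every method with the full guarantee makes, with probability one, at least $q^m$ steps before it stops. Its first $q^m$ steps are those of the standard method and are zigzag-free.

PROOF: By Lemma 3.1 it suffices to find a chain with at least $q^m$ steps, cost at most 1, and spread $\kappa\le e^L/8$. We start with a chain on a line and apply Lemma 3.2 repeatedly, using $c=6^{1-j}/(2\sqrt q)$ in the $j$th application.

(a) Put $\eta=q^{-n}$ and $\beta=\eta/(6q)$. Start with the steps $\beta^{q-1},\dots,\beta,1$. They have cost at most $2q\beta\le\eta$ and spread at most $2\beta^{-q}$. Apply Lemma 3.2(a) $n-1$ times. The resulting chain lies in $R^n$, has at least $q^n$ steps, and has cost at most $\eta(1+q+\dots+q^{n-1})\le1$. Each application multiplies the bound on the spread by at most $64q^{7/2}6^n\beta^{-2q}$. Hence $\ln\kappa=O(n^2q\ln q)$.

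(b) Start with a single step. Apply Lemma 3.2(b) $m$ times, with $\eta=q^{j-m}/m$ in the $j$th application. The dimension is $1+m(2q+1)\le n$, and there are at least $q^m$ steps. Each application contributes at most $1/m$ to the final cost. Moreover,

$$\ln\kappa\le\sum_{j=1}^m\ln\big(192\,q^{9/2}\,6^{j-1}\sqrt m\;q^{(m-j)/2}\big)\le\tfrac14m^2\ln q+O(m(m+\ln q)).$$

In both cases $\kappa\le e^L/8$ if $C$ is large enough. ■

COROLLARY 3.1: For every method with the full guarantee, the worst-case number of iterations is at least

(a) $2^n$, if $L\ge2Cn^2$;

(b) $c_n(L/\ln L)^n$, for fixed $n$ and large $L$, where $c_n>0$;

(c) $\exp((2-o(1))\sqrt{L\ln n})$, as $L\to\infty$ with $\ln L=o(\ln n)$ and $\ln n=o(L)$.

In particular, it is not bounded by any polynomial in $n$ and $L$.

PROOF: For (a) and (b), use Theorem 3.1(a) with $q=2$ and with $q=\lfloor L/(Cn^2\ln L)\rfloor$, respectively.

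For (c), fix $0<\tau<2$ and put $q=\lfloor n/L\rfloor$ and $m=\lfloor\tau\sqrt{L/\ln q}\rfloor$. Then $\ln q\sim\ln n$, $m\to\infty$, and $m(m+\ln q)=o(L)$. Thus Theorem 3.1(b) applies for large $L$, and $m\ln q\sim\tau\sqrt{L\ln n}$. Let $\tau$ tend to 2. ■

## 4. CONVERGENCE WITHOUT ZIGZAGGING

We now show that zigzag-free runs cannot be much longer than those of Section 3.

THEOREM 4.1: Suppose that the standard method makes $N$ zigzag-free steps on an admissible function, with $\Delta_1,\dots,\Delta_N>\epsilon$. Then

(a) $N\le\lceil4nL\rceil(2n+1)^m$, where $m=1+\lceil2\sqrt{L/\ln(n+1)}\,\rceil$;

(b) $N\le C_nL^{n+1}$, where $C_n$ depends only on $n$.

PROOF: Put $d^i=x^{i+1}-x^i$. By (4) these steps form a chain. We have $|d^i|>\epsilon/G$, and $\sum|d^i|^2\le R^2$ by (2). The inequality $\ell_i(x^j)\le\Delta_j$ gives

$$d^i\cdot(x^i-x^j)\le(\Delta_j/\Delta_i-1)|d^i|^2,\qquad j\le i. \tag{7}$$

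Taking $j=i-1$ and using (5), we obtain $GR\ge\Delta_1\ge\dots\ge\Delta_N>\epsilon$.

A *block* $I$ is a set of consecutive indices. Its *drop* is the logarithm of the ratio of its first to its last $\Delta_i$, and its *weight* is $W(I)=\sum_{i\in I}|d^i|^2$. Put

$$d(I)=\sum_{i\in I}d^i,\qquad T(I)=\sum_{i,j\in I,\ j<i}d^j\cdot d^i.$$

For fixed $j$ the terms of $T(I)$ form a forward sum. Hence

$$T(I)\ge0,\qquad|d(I)|^2=W(I)+2T(I)\ge W(I). \tag{8}$$

For fixed $i$ they form a backward sum. So, by (7), a block with drop at most $\sigma\le1$ satisfies

$$T(I)\le(e^\sigma-1)W(I)\le2\sigma W(I). \tag{9}$$

(a) Consider a block with drop at most $\sigma\le1$ and weight at most $W$. Let $J$ and $J'$ be disjoint subblocks, and let $K$ be the possibly empty block between them. Then

$$d(J)\cdot d(J')=T(J\cup K\cup J')-T(J\cup K)-T(K\cup J')+T(K).$$

From (8) and (9), $|d(J)\cdot d(J')|\le4\sigma W$. It follows that there cannot be $n+1$ disjoint subblocks of weight greater than $4n\sigma W$. Otherwise their sums $d(J)$ would have a strictly diagonally dominant Gram matrix and would be linearly independent in $R^n$.

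Scan the block from left to right. Delete a step whenever it would raise the weight accumulated since the last deletion above $4n\sigma W$. By the preceding paragraph at most $n$ steps are deleted. Next divide the range of $\ln\Delta_i$ into $n+1$ equal parts, which adds at most $n$ break points. We are left with at most $2n+1$ blocks, each with drop at most $\sigma/(n+1)$ and weight at most $4n\sigma W$.

Divide the whole run into at most $\lceil4nL\rceil$ blocks with drop at most $1/(4n)$, and perform $m$ rounds of this operation. The remaining blocks have weight at most

$$R^2(n+1)^{-m(m-1)/2}\le R^2e^{-2L}=\epsilon^2/G^2,$$

so they are empty. Each initial block therefore contains at most $n\sum_{j=0}^{m-1}(2n+1)^j\le(2n+1)^m$ steps.

(b) The run splits into $O(L)$ blocks with drop at most $\ln2$. It suffices to show that each has $O(L^n)$ indices. Let $a\le j<k\le b$ belong to one such block, and put $I=\{j,\dots,k-1\}$. From (7) and (8),

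$$(x^k-x^j)\cdot(x^j-x^a)=\sum_{i\in I}d^i\cdot(x^i-x^a)-T(I)\le|x^k-x^j|^2. \tag{10}$$

Every step before $x^b$ is a projection onto a halfspace containing $x^b$. Thus the sequence is self-contracted in the sense of [3]:

$$|x^b-x^k|\le|x^b-x^j|,\qquad\text{and hence}\qquad(x^k-x^j)\cdot(x^b-x^j)\ge0. \tag{11}$$

Put $\delta=1/(7n)$. Partition the shell $\{v:1\le|v|<2\}$ into cells $A_1,\dots,A_M$ of diameter at most $\delta$, where $M$ depends only on $n$. Fix a point $v_l\in A_l$ for each $l$. The sets $2^sA_l$, with $s$ an integer, partition $R^n\setminus\{0\}$.

We build a tree whose nodes are sets of indices. The root is the block. If a node $X$ has least index $a$, its children are the nonempty sets

$$Y=\{k\in X:\ x^k-x^a\in2^sA_l\},$$

and we give $Y$ the label $v(Y)=v_l$. Each index is the least index of exactly one node.

Distances between iterates lie between $\epsilon/G$ and $2R$, so a node has $O(ML)$ children. Call the child with parameters $(s,l)$ *ordinary* if it has a sibling with parameters $(s',l)$, where $s'\ge s+2$. At most $2M$ children of a node are not ordinary.

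Let $j<k$ belong to $Y$, and let $\omega$ be the unit vector along $x^k-x^j$. Since $|x^k-x^j|\le2^s\delta$, (10) gives

$$\omega\cdot v(Y)\le2\delta.$$

If $Y$ is ordinary, take $b$ in a sibling as above. Then $|x^b-x^a|>2|x^k-x^a|$. This forces $b>k$, because otherwise (11) would give $|x^b-x^a|\le|x^k-x^b|+|x^k-x^a|\le2|x^k-x^a|$. From (11),

$$0\le\omega\cdot(x^b-x^j)\le(2^{s'}-2^s)\,\omega\cdot v(Y)+(2^{s'}+2^s)\delta.$$

Hence $\omega\cdot v(Y)\ge-2\delta$ when $Y$ is ordinary.

If $Z$ is a proper descendant of $Y$, then $v(Z)$ is within $\delta$ of $t\omega$ for one such $\omega$ and some $t\in[1,2)$. Therefore $v(Z)\cdot v(Y)\le6\delta$, and $|v(Z)\cdot v(Y)|\le6\delta$ if $Y$ is ordinary.

The first inequality shows that the labels on a path from the root are distinct, so the depth is at most $M$. The second shows, by diagonal dominance, that a path contains at most $n$ ordinary nodes. The tree thus has $O(L^n)$ nodes, with a constant depending only on $n$. ■

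COROLLARY 4.1: Let $N^*$ be the greatest number of zigzag-free steps that the standard method can make on an admissible function before it stops. For fixed $n$ and large $L$,

$$c_n(L/\ln L)^n\le N^*\le C_nL^{n+1}.$$

As $L\to\infty$ with $\ln L=o(\ln n)$ and $\ln n=o(L)$,

$$\ln N^*=(2+o(1))\sqrt{L\ln n}.$$

PROOF: Combine Theorem 4.1 with the examples used in Corollary 3.1. ■

## 5. FAST CONVERGENCE UNDER A RELAXED GUARANTEE

Lemma 3.1 rests on the fact that the standard step may end at a minimizer. A step with $\lambda<1$ stops short of the cut. We now use the remaining distance to pay for small moves toward the center of the localization set.

The device of evaluating $f$ between a good point and a point of the localization set is familiar from accelerated level methods [10]. The volume of a neighborhood of the localization set has been used as a potential in [12].

In this section $n$ and $\lambda<1$ are fixed, and $C$ denotes constants depending only on them. Since $|\bar x^{k+1}(\lambda)-x^*|$ is nonincreasing in $\lambda\in(0,1]$, we may assume $\lambda\ge1/2$. Put

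$$\sigma=\frac{1-\lambda}8\le\frac1{16},\qquad\theta=\frac12-2\sigma\ge\frac38,\qquad\gamma=\frac{\gamma_0}{\ln L},\qquad s=\frac{\gamma^n}L.$$

The constant $\gamma_0\in(0,1/16]$ will be chosen later in terms of $n$ and $\lambda$. Iteration $k$ is as follows.

*Step 1.* Stop if $\Delta_k\le\epsilon$. If $k=1$ or $\Delta_k\le(1-\sigma)\delta$, begin a new *phase*: set $\delta=\Delta_k$ and move the origin to $x^k$. Put

$$P=\{w:\ell_i(w)\le\sigma\delta,\ i\le k\},\qquad D=\operatorname{dist}(0,P),\qquad S=\{tw:\theta\le t\le1,\ w\in P\}.$$

*Step 2.* If a phase has just begun, or if $D>2\rho$, begin a new *stage*: set $\rho=D$. Put $Q=P\cap8\rho B$.

*Step 3.* Write $y(p)=p+(p-\operatorname{cen}Q)/(2n)$. If a stage has just begun, or if $y(p)\notin Q+s\rho B$, *reset* $p$ to $\operatorname{cen}(Q+s\rho B)$. Let $\hat y$ be the point of $Q$ nearest to $y(p)$, and put

$$z=(2n\hat y+\operatorname{cen}Q)/(2n+1).$$

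*Step 4.* Let $x'=\bar x^{k+1}(\lambda)$, and let $x''$ be the projection of $x'$ onto $(1-\gamma)S+\gamma z$. Put

$$b=|x'-z|^2-|x''-z|^2,\qquad\xi=\frac{2\gamma b}{3\sigma|x''|^2},\qquad x^{k+1}=(1+\xi)x''.$$

The sets $P$ decrease throughout the run, and each contains the ball of radius $\sigma\epsilon/G$ about every minimizer. The cut made at the origin gives $D\ge\epsilon/(2G)$. Since $\rho\le D\le2\rho$, the set $Q$ is a convex body. The sets $S$ are closed and convex, contain $P$, and decrease within a phase. As $z\in Q\subset S$, we have $b\ge0$, $x''\in S$, and $|x''|\ge\theta D$. Thus the method is well defined.

Call a point *$a$-central* in a convex body $K$ if it belongs to $a\operatorname{cen}K+(1-a)K$. Such a point is the centroid of a translate of $aK$ lying in $K$. By Lemma 2.1(a), a compact convex set $K'\subset K$ that omits it satisfies

$$\operatorname{vol}K'\le(1-a^n/e)\operatorname{vol}K. \tag{12}$$

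LEMMA 5.1: The point $z$ is $1/(2n+1)$-central in $Q$, and $|z-p|\le s\rho$. A stage contains at most $C\ln(9/s)$ resets.

PROOF: Centrality follows from the definition of $z$. After Step 3 we have $y(p)\in Q+s\rho B$; following a reset this holds by Lemma 2.1(b). Since $p=(2n\,y(p)+\operatorname{cen}Q)/(2n+1)$, we obtain $|z-p|\le s\rho$.

Consider a reset other than the first one of a stage. Let $K$ be the set $Q+s\rho B$ at the preceding reset. By Lemma 2.1(b), the rejected point $y(p)$ is $1/2$-central in $K$. By (12), the volume of $Q+s\rho B$ is now at most $(1-2^{-n}/e)\operatorname{vol}K$. This volume always lies between those of $s\rho B$ and $9\rho B$, which gives the bound. ■

We also note that

$$|x'-y|\le|x^k-y|,\qquad y\in S. \tag{13}$$

Indeed, $\ell_k(0)\le\delta$ and $\Delta_k\ge(1-\sigma)\delta$. For $y=tw\in S$ this gives

$$\ell_k(y)\le(1-t+t\sigma)\delta\le(\tfrac12+3\sigma)\delta\le(1-\sigma)(\tfrac12+4\sigma)\delta\le(1-\lambda/2)\Delta_k,$$

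which is equivalent to (13).

Let $E$ be $4\gamma/\sigma$ times the sum of the numbers $b$ in the current phase, up to and including the current iteration. We shall prove that

$$E\le\sigma D^2/8. \tag{14}$$

LEMMA 5.2: Suppose that (14) holds at iterations $1,\dots,k$. Then at iteration $k$:

(a) $|x^{k+1}-w|\le|x'-w|$ for all $w\in P$, and $|x^{k+1}-z|^2\le|x^k-z|^2-b$;

(b) $|x^{k+1}-y|^2\le|y|^2+E$ for all $y\in S$;

(c) $|x^{k+1}|\le D$ and $\operatorname{dist}(x^{k+1},P)\ge\sigma D/2$;

(d) $x^{k+1}=tv$, where $\theta\le t\le1$ and $v$ is $\gamma/(2n+1)$-central in $Q$.

PROOF: We use induction within a phase. The function $F(y)=|x'-y|^2-|x''-y|^2$ is affine and is nonnegative on $(1-\gamma)S+\gamma z$. Also $F(z)=b$. Hence $(1-\gamma)F(y)+\gamma b\ge0$ on $S$, and

$$|x''-y|^2\le|x'-y|^2+2\gamma b,\qquad y\in S. \tag{15}$$

For $y\in S$ we have $|x^k-y|^2\le|y|^2+E-4\gamma b/\sigma$. This is (b) for the preceding iteration, or follows from $x^k=0$ at the start of a phase. Combining it with (13) and (15),

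$$|x''-y|^2\le|y|^2+E-2\gamma b/\sigma,\qquad y\in S. \tag{16}$$

From (14) and $|x''|\ge3D/8$ we obtain $E\le\sigma|x''|^2$, and hence $\xi\le\sigma$. Putting $y=\theta w$ in (16) gives

$$x''\cdot w\ge\frac{1-\sigma}{1-4\sigma}|x''|^2\ge(1+3\sigma)|x''|^2,\qquad w\in P. \tag{17}$$

Now

$$|x^{k+1}-y|^2-|x''-y|^2=\xi\{(2+\xi)|x''|^2-2x''\cdot y\}.$$

For $y\in P$, (17) bounds the right-hand side by $-3\sigma\xi|x''|^2=-2\gamma b$. Together with (13), (15), and the definition of $b$, this proves (a). For $y\in S$ we have $x''\cdot y\ge0$, so the right-hand side is at most $3\xi|x''|^2=2\gamma b/\sigma$. Together with (16), this proves (b).

For $w\in P$, (17) also gives

$$x^{k+1}\cdot w\ge|x^{k+1}|^2,\qquad x''\cdot(w-x^{k+1})\ge2\sigma|x''|^2. \tag{18}$$

These inequalities imply (c).

Finally write $x''=(1-\gamma)t'w+\gamma z$, with $w\in P$ and $\theta\le t'\le1$. Since $|x''|\le D\le2\rho$,

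$$|w|\le\frac{2\rho+8\gamma\rho}{(1-\gamma)\theta}\le8\rho,$$

so $w\in Q$. Thus $x^{k+1}=tv$, where $t\ge\theta$ and $v$ is a convex combination of $w$ and $z$ giving weight at least $\gamma$ to $z$. By Lemma 5.1, $v$ is $\gamma/(2n+1)$-central in $Q$. The first inequality of (18), applied to $v$, gives $t\le1$. ■

THEOREM 5.1: Fix $n$ and $0<\lambda<1$. There is a deterministic method which, on every admissible function, satisfies

$$|x^{k+1}-x^*|\le|\bar x^{k+1}(\lambda)-x^*| \tag{19}$$

at every step and for every minimizer $x^*$, and which stops within $CL(\ln L)^n$ iterations. The constant $C$ depends only on $n$ and $\lambda$.

PROOF: We use the method above and prove (14) by induction. Suppose that it holds before iteration $k$ and that the method does not stop at iteration $k$. The constants in the induction step will not depend on $\gamma$.

Let $x^*$ be a minimizer within distance $R$ of $x^1$. By (2) and Lemma 5.2(a), all of $x^1,\dots,x^k$ are within distance $R$ of $x^*$. Hence $\epsilon/(2G)\le\rho\le R$ so far.

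There have been at most $1+L/\sigma$ phases. When a phase begins, the new value $\rho'$ of $\rho$ is at least $\sigma\rho/2$, by Lemma 5.2(c). When any other stage begins, $\rho'>2\rho$. There have therefore been at most $CL$ stages.

Put $V=\operatorname{vol}Q/\operatorname{vol}(\rho B)$, and let $w_0$ be the point of $P$ nearest to the origin. The homothety with center $w_0$ and ratio $\rho/R$ maps $x^*+(\sigma\epsilon/G)B$ into $P\cap4\rho B$. Hence

$$(\sigma e^{-L})^n\le V\le8^n. \tag{20}$$

Suppose that an iteration begins a stage. Its origin is within $2\rho$ of the preceding origin, by Lemma 5.2(c). The homothety with center at the preceding $w_0$ and ratio $\sigma\rho/(2\rho')\le1$ therefore maps the new $Q$ into the preceding $Q$. Thus $V$ increases by a factor of at most $(2/\sigma)^n$.

Suppose instead that iteration $i$ does not begin a stage. Write $x^i=tv$ as in Lemma 5.2(d). Then

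$$(1-\sigma)\delta<\ell_i(x^i)\le(1-t)\delta+t\,\ell_i(v).$$

It follows that $\ell_i(v)>(1-\sigma/\theta)\delta>\sigma\delta$, so the new $Q$ omits $v$. By (12), $V$ is multiplied by at most $1-(\gamma/(2n+1))^n/e$.

Combining these two estimates with (20), we have

$$k\le CL\gamma^{-n}. \tag{21}$$

It remains to bound $E$. Within a stage, $z$ moves by at most $16\rho$ at a reset and by at most $2s\rho$ at any other iteration. By Lemma 5.1 and (21), its total movement in a stage, up to iteration $k$, is at most

$$C\rho\ln(9/s)+2s\rho k\le C\rho\ln(L/\gamma).$$

In a stage we have $|x^i|\le2\rho$ and $|z|\le8\rho$. A move of $z$ therefore changes $|x^i-z|^2$ by at most $20\rho$ times the length of the move. Add the second inequality of Lemma 5.2(a) over all iterations of the stage except its latest one. For the latest one use $b\le|x^i-z|^2$, which follows from (13). The sum of the numbers $b$ in the stage is then at most

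$$100\rho^2+20\rho\cdot C\rho\ln(L/\gamma).$$

Within a phase, $\rho$ more than doubles from stage to stage, and its current value is at most $D$. Hence

$$E\le C\gamma\ln(L/\gamma)D^2=C\{\gamma_0+\gamma\ln(1/\gamma)\}D^2.$$

Since $\gamma\le\gamma_0$, this gives (14) when $\gamma_0$ is small enough in terms of $n$ and $\lambda$. The induction is complete.

Now Lemma 5.2(a) gives (19), and (21) gives the iteration bound. ■

By (2), this method guarantees the fraction $1-(1-\lambda)^2$ of the decrement in (3), and this fraction can be as close to 1 as desired. For each fixed $n\ge2$ and large $L$, its worst-case iteration count is smaller than that of every method with the full guarantee by a factor of at least $L^{n-1-o(1)}$.

## 6. CONCLUSIONS

A modification that always guarantees the full decrement of the standard step cannot have a polynomial iteration bound, whatever use it makes of past subgradients. It has no freedom until zigzagging occurs, and zigzagging can be postponed for the number of steps given in Corollary 4.1. In fixed dimension, any fixed concession in the guarantee permits almost linear convergence.

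Two limitations should be noted. Theorem 4.1 concerns zigzag-free runs only, and does not show that a method with the full guarantee attains those bounds on all functions. Theorem 5.1 counts evaluations of $f$ and of a subgradient; its method uses exact centroids, and the constant in its proof grows rapidly with $n$.

## REFERENCES

[1] Brännlund, U., "A Generalized Subgradient Method with Relaxation Step," *Mathematical Programming*, **71**, 207–219 (1995).

[2] Camerini, P. M., Fratta, L., and Maffioli, F., "On Improving Relaxation Methods by Modified Gradient Techniques," *Mathematical Programming Study*, **3**, 26–34 (1975).

[3] Daniilidis, A., David, G., Durand-Cartagena, E., and Lemenant, A., "Rectifiability of Self-Contracted Curves in the Euclidean Space and Applications," *Journal of Geometric Analysis*, **25**, 1211–1239 (2015).

[4] Devanathan, N., and Boyd, S., "Polyak Minorant Method for Convex Optimization," arXiv:2310.07922 (2023).

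[5] Goffin, J.-L., "On the Non-Polynomiality of the Relaxation Method for Systems of Linear Inequalities," *Mathematical Programming*, **22**, 93–103 (1982).

[6] Grünbaum, B., "Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes," *Pacific Journal of Mathematics*, **10**, 1257–1261 (1960).

[7] Kim, S., and Ahn, H., "Convergence Properties of the Modified Subgradient Method of Camerini et al.," *Naval Research Logistics*, **37**, 961–966 (1990).

[8] Kiwiel, K. C., "The Efficiency of Subgradient Projection Methods for Convex Optimization, Parts I and II," *SIAM Journal on Control and Optimization*, **34**, 660–697 (1996).

[9] Klee, V., and Minty, G. J., "How Good Is the Simplex Algorithm?" in *Inequalities III*, Academic Press, New York, 1972, pp. 159–175.

[10] Lan, G., "Bundle-Level Type Methods Uniformly Optimal for Smooth and Nonsmooth Convex Optimization," *Mathematical Programming*, **149**, 1–45 (2015).

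[11] Lemaréchal, C., Nemirovskii, A., and Nesterov, Y., "New Variants of Bundle Methods," *Mathematical Programming*, **69**, 111–147 (1995).

[12] Liu, A., Paes Leme, R., and Schneider, J., "Optimal Contextual Pricing and Extensions," in *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2021.

[13] Nemirovsky, A. S., and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[14] Nesterov, Y., *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[15] Polyak, B. T., "Minimization of Unsmooth Functionals," *USSR Computational Mathematics and Mathematical Physics*, **9**, 14–29 (1969).

[16] Schneider, R., *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, Cambridge, 2014.

[17] Zhang, Z., and Sra, S., "Linearly Convergent Algorithms for Nonsmooth Problems with Unknown Smooth Regions," arXiv:2507.19465 (2025).
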